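# Small-Bias Sets Fool Bohr Sets with Short Arcs, Regardless of Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bohr set of rank $d$ in a finite abelian group is the solution set of $d$ constraints $\gamma_i(x)\in I_i$, where the $\gamma_i$ are characters and the $I_i$ are arcs of the circle. Akavia constructed subsets of $\mathbb Z_N$ of size $poly((\log N)^d,1/\varepsilon)$ with discrepancy $\varepsilon$ on all such sets, and asked whether the probabilistic bound $O(d\log N/\varepsilon^2)$ can be met explicitly.

We prove that the rank plays no role when all arcs are shorter than half the circle. In every finite abelian group, bias $\varepsilon^{O(1)}$ implies discrepancy at most $\varepsilon$ on all such Bohr sets. In $\mathbb Z_N$ this gives explicit multisets of size $\varepsilon^{-O(1)}\log N$ for this class, and a deterministic $poly(\log N,1/\varepsilon)$-time sparse Fourier approximation algorithm for its indicator functions. Allowing $d$ longer arcs as well multiplies the size by $2^{O(\min\{d,\sqrt{d\log(1/\varepsilon)}\,\log(d+1)\})}$.

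The proof rests on two structural results:

1. A polynomial form of Chang's lemma. For a set of density $\alpha$, the Bohr set of radius $\rho\le 1/2$ on its $\tau$-large spectrum has density at least $\rho^{O(\tau^{-2}\log(2/\alpha))}$.
2. An exact rank reduction. A Bohr set with short arcs and density $v>0$ is a signed sum of $poly(2/v)$ Bohr sets of rank $O(\log(2/v))$, weighted by functions of Fourier $L_1$-norm $poly(2/v)$.

## 1 Introduction

A small-bias set looks uniform to every single character. Over $\mathbb F_2^n$ it therefore looks uniform to every system of linear equations, however long, because the indicator of an affine subspace has Fourier $L_1$-norm one. This is a basic reason for the usefulness of small bias in derandomization and in deterministic learning [NN93, KM93].

Over $\mathbb Z_N$ the corresponding tests are systems of modular inequalities $(\alpha_ix \bmod N)\in[a_i..b_i]$, whose solution sets are the Bohr sets. Razborov, Szemerédi and Wigderson [RSW93] treated arithmetic progressions. Akavia [Aka10] treated $d$ inequalities, as the main step towards her deterministic sparse Fourier algorithm. She proved that bias $\varepsilon/(4\ln N)^d$ suffices, by bounding the Fourier $L_1$-norm of a Bohr set. That norm can really grow like $(\log N)^d$ for fixed $d$, so her method gives polynomial-size sets only for bounded rank.

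We show that the phenomenon seen over $\mathbb F_2^n$ nevertheless holds in every finite abelian group, with a polynomial loss.

### 1.1 Main Result: Fooling Bohr Sets of Every Rank

Let $G$ be a finite abelian group with uniform probability measure $\mu$. Write $\mathbb T=\mathbb R/\mathbb Z$, $\widehat G=\mathrm{Hom}(G,\mathbb T)$ and $e(y)=e^{2\pi iy}$. Logarithms are to base 2. A *Bohr set of rank $k$* is a set
$$B=\{x\in G:\ \gamma_i(x)\in I_i\ \text{ for } i=1,\dots,k\},$$
where $\gamma_i\in\widehat G$ and the $I_i\subseteq \mathbb T$ are closed arcs.

An arc is *short* if its length is less than $1/2$, and *long* otherwise. A Bohr set is *short* if all its arcs are. In $\mathbb Z_N$ this means $b_i-a_i<N/2$ for every $i$. In $\mathbb F_2^n$ the nonempty short Bohr sets are exactly the affine subspaces.

A multiset $A$ in $G$ is *$\delta$-biased* if $|\mathbb E_{x\in A}\,e(\gamma(x))|\le\delta$ for all $\gamma\ne0$. Its *discrepancy* on $B$ is $|\Pr_{x\in A}[x\in B]-\mu(B)|$.

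**Theorem 1** *There is an absolute constant $C$ such that for every finite abelian group $G$ and every $0<\varepsilon\le 1/2$:*

1. *Every $\varepsilon^C$-biased multiset has discrepancy at most $\varepsilon$ on every short Bohr set, of any rank.*
2. *For $d\ge0$ put*
$$\Phi(d,\varepsilon)=\varepsilon^{-C}\cdot 2^{\,C\min\{d,\ \sqrt{d\log(1/\varepsilon)}\,\log(d+1)\}}.$$
*Every $(1/\Phi(d,\varepsilon))$-biased multiset has discrepancy at most $\varepsilon$ on every Bohr set with at most $d$ long arcs and any number of short arcs.*

**Corollary 2** *Given $N\ge2$, $d$ and $\varepsilon$, one can construct deterministically, in time $poly(\log N,\Phi(d,\varepsilon))$, a multiset of size $O(\Phi(d,\varepsilon)^3\log N)$ with discrepancy at most $\varepsilon$ on all Bohr sets in $\mathbb Z_N$ having at most $d$ long arcs. For short Bohr sets the size is $\varepsilon^{-O(1)}\log N$.*

**Corollary 3** *There is a deterministic algorithm that, given $N$, $\varepsilon$ and oracle access to the indicator $f$ of an unknown short Bohr set in $\mathbb Z_N$ of any rank, runs in time $poly(\log N,1/\varepsilon)$ and outputs a linear combination $p$ of $poly(1/\varepsilon)$ characters with $\mathbb E|f-p|^2\le\varepsilon$.*

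**Remarks and comparison to prior works.**

1. Akavia [Aka10, Sect. 6] asked for explicit size $O(d\log N/\varepsilon^2)$ at rank $d$. Corollary 2 gives the requested dependence on $N$ for all arcs. For short arcs it removes the dependence on the rank altogether. We do not obtain the exponent 2, and our $C$ is large. For long arcs our bound is subexponential in $d$, but not polynomial.
2. Size $\Omega(\log N)$ is necessary, and so is some dependence on the number of long arcs (Sect. 5.2).
3. The earlier bounds we know for general moduli are exponential in the rank. Smoothing the arcs, as in the Erdős–Turán–Koksma inequality, only replaces $(\log N)^d$ by $O(\log(d/\varepsilon))^d$. Even et al. [EGL+98] treat boxes in independent coordinates, whereas our characters may satisfy arbitrary relations. Gowers and Karam [GK23] approximate long systems of conditions by bounded ones when the conditions take values in a fixed finite group.
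4. The algorithm of [Aka10] runs in time polynomial in the Fourier $L_1$-norm of $f$. For a product of $k$ half-intervals modulo large coprime moduli, that norm is the product of $k$ logarithmic factors. So that running time does not give Corollary 3.

### 1.2 New Tools: Euclidean Models and Rank Reduction

#### 1.2.1 Definitions

For $f:G\to\mathbb C$ let $\|f\|_A=\sum_\gamma|\widehat f(\gamma)|$, where $\widehat f(\gamma)=\mathbb E_x f(x)e(-\gamma(x))$. Let $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. For $y\in\mathbb T$ let $\|y\|$ be its distance from $0$.

- The *spectrum* of a nonempty $X\subseteq G$ is $\mathrm{Spec}_\tau(X)=\{\gamma:|\mathbb E_{x\in X}\,e(\gamma(x))|\ge\tau\}$.
- A function $f$ is *$(\varepsilon,W)$-approximable* if there are functions $g,\Delta$ with $|f-g|\le\Delta$ everywhere, $\|\Delta\|_2\le\varepsilon$, and $\|g\|_A,\|\Delta\|_A\le W$.
- A *Euclidean model* of $\Gamma\subseteq\widehat G$ consists of a full-rank lattice $L\subset\mathbb R^n$, a homomorphism $\lambda:L\to\widehat G$, a subgroup $F\le\widehat G$, and vectors $(z_\gamma)_{\gamma\in\Gamma}$ generating $L$, such that
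$$|z_\gamma|\le1\quad\text{and}\quad\gamma\in\lambda(z_\gamma)+F\qquad\text{for all }\gamma\in\Gamma .$$
Here $|\cdot|$ is Euclidean length. The model has *complexity $h$* if $n\le h$, $|F|\le2^h$ and $\det L\ge2^{-h}$.

#### 1.2.2 Our Results

**Theorem 4 (Polynomial Chang lemma)** *Let $X\subseteq G$ have density $\alpha>0$, let $0<\tau\le1$, and put $h=\tau^{-2}\log(2/\alpha)$. Then $\mathrm{Spec}_\tau(X)$ has a Euclidean model of complexity $O(h)$. Consequently, for $0<\rho\le1/2$,*
$$\mu\{x:\ \|\gamma(x)\|\le\rho\ \text{ for all }\gamma\in\mathrm{Spec}_\tau(X)\}\ \ge\ \rho^{O(h)} .$$

**Theorem 5 (Rank reduction)** *Let $B$ be a short Bohr set of density $v>0$. Then*
$$1_B=\sum_{s=1}^{J}\pm\,\varphi_s\,1_{B_s},$$
*where each $B_s$ is a Bohr set of rank $O(\log(2/v))$, each $\varphi_s$ takes values in $[0,1]$, and $J$ and all $\|\varphi_s\|_A$ are at most $(2/v)^{O(1)}$.*

**Theorem 6 (Low rank)** *For $0<\varepsilon\le1/2$, the indicator of a Bohr set of rank $k$ with arbitrary arcs is $(\varepsilon,(2^k/\varepsilon)^{O(1)})$-approximable.*

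**Remarks.** Chang's lemma [Cha02] places the spectrum in the $\{-1,0,1\}$-span of $O(h)$ characters. This yields density $(\rho/h)^{O(h)}$ in Theorem 4. The number of characters cannot be reduced in general [Gre03]. Our gain comes from controlling a determinant as well as a dimension.

The proofs use two deep results as black boxes. Theorems 4 and 5 use the covering radius bound for stable lattices of Regev and Stephens-Davidowitz [RS24], combined with the slicing theorem of Klartag and Lehec [KL25]. Theorem 6 uses the weak polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [GGMT25].

### 1.3 Paper Organization

Sect. 2 outlines the argument and Sect. 3 states the results we quote. Theorems 4–6 are proved in Sect. 4, and Theorem 1 and its corollaries in Sect. 5. Sect. 6 lists what remains open.

## 2 Proof Overview

Small bias fools every approximable function; this is the sandwiching method of [Baz09, DETT10]. It suffices to treat Bohr sets of density at least $poly(\varepsilon)$. Theorem 5 reduces these to rank $k=O(\log(1/\varepsilon))$, where Theorem 6 applies. At this rank a loss of $2^{O(k)}$ is affordable, but a loss of $k^k$, or even $(\log k)^k$, is not. Each step is arranged to avoid such losses.

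**Theorem 4.** To a sequence $S$ of characters we attach a cost, which measures the corank and the determinant of the best sublattice of integer relations among them. Sampling and a reverse Minkowski bound show that the cost of a sequence from the spectrum is at most $O(|S|+h)$. We choose $S$ to maximize its cost minus a large constant times its length. Then every further character has a bounded multiple that is a short combination of $S$, modulo a nearly optimal sublattice. Submodularity of the determinant lets us merge these sublattices into one.

**Theorem 5.** The frequencies of a dense short Bohr set have a Euclidean model. In the torus dual to the model, the Bohr set becomes a union of few well-separated polytopes. Their facet normals are short lattice vectors, and this forces them to have few faces. Inclusion–exclusion over the faces expresses each polytope through cones with at most $n$ constraints each.

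**Theorem 6.** We partition $G$ smoothly according to the dyadic distances of the $\gamma_j(x)$ from the endpoints of the arcs. Each piece has norm $2^{O(k)}$, so the task is to count the pieces that matter. The constraints that are nearly tight at scale $2^{-t}$ confine $x$ to few affine spaces of dimension $O(h/t)$, where $h\approx k+\log(1/\varepsilon)$. Hence the scales from $t$ to $2t$ contribute a factor $2^{O(h\log t/t)}$. The product of these factors over dyadic $t$ is $2^{O(h)}$.

## 3 Preliminaries

**Notations.** All implied constants are absolute. The norm $\|\cdot\|_A$ is subadditive and submultiplicative, and it equals 1 on the indicator of a coset. We also use it for functions on a torus with absolutely convergent Fourier series. Composing such a function with a homomorphism from $G$ does not increase the norm. In dimension zero, volumes and determinants equal 1.

### 3.1 Lattices

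The determinant of a lattice is its covolume in its own span, and $\Lambda^*$ denotes the dual lattice. A sublattice $\Lambda'\subseteq\Lambda$ is *primitive* if $\Lambda'=\Lambda\cap\mathrm{span}\,\Lambda'$. In that case the projection $\Lambda/\Lambda'$ of $\Lambda$ orthogonally to $\Lambda'$ is a lattice of determinant $\det\Lambda/\det\Lambda'$, and its dual is $\Lambda^*\cap\Lambda'^\perp$.

Any two sublattices of a lattice satisfy
$$\det(M_1+M_2)\,\det(M_1\cap M_2)\le\det M_1\,\det M_2, \tag{1}$$
because the isomorphism $M_2/(M_1\cap M_2)\to(M_1+M_2)/M_1$ does not increase quotient norms.

A lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1. Every lattice has a *canonical filtration* $\{0\}=\Lambda_0\subset\dots\subset\Lambda_s=\Lambda$ by primitive sublattices, in which $\Lambda_i/\Lambda_{i-1}$ is a stable lattice dilated by a factor $a_i$, and $a_1<\dots<a_s$ [Gra84, RS24].

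**Fact 1 ([RS24, Sect. 6] with [KL25])** *There is an absolute constant $C_0$ such that the Voronoi cell of a stable lattice of rank $m$ lies in the ball of radius $C_0\sqrt m$.*

The first paper bounds the covering radius by $O(\sqrt m)$ times the slicing constant. The second proves that the slicing constant is bounded.

### 3.2 Additive Combinatorics, Convexity and Polynomials

**Fact 2 ([Cha02])** *If $X$ has density $\alpha$, the group generated by $\mathrm{Spec}_\tau(X)$ has a generating set of size $O(\tau^{-2}\log(2/\alpha))$.*

**Fact 3 ([GGMT25, Theorem 1.3])** *If $Y\subset\mathbb Z^m$ is finite and nonempty, and $|Y+Y|\le K|Y|$ with $K\ge2$, then some $Y'\subseteq Y$ with $|Y'|\ge K^{-O(1)}|Y|$ lies in an affine subspace of dimension $O(\log K)$.*

It follows that $K^{O(1)}$ translates of this subspace cover $Y$. Indeed, points $y\in Y$ in different translates give disjoint subsets $y+Y'$ of $Y+Y$.

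**Fact 4 (Brianchon–Gram; see [Haa05])** *For a full-dimensional polytope $P\subset\mathbb R^n$,*
$$1_P=\sum_\Omega(-1)^{\dim\Omega}\,1_{\mathrm{cone}(\Omega)} .$$
*The sum is over the nonempty faces, including $P$, and $\mathrm{cone}(\Omega)$ is the intersection of the facet halfspaces that are tight on $\Omega$.*

**Fact 5 (Blaschke–Santaló; see [Sch14])** *A symmetric convex body $D\subset\mathbb R^n$ and its polar satisfy $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\le\omega_n^2\le(2\pi)^n/n!$, where $\omega_n$ is the volume of the unit ball.*

**Fact 6 ([BCWZ99])** *For $0<\varepsilon\le1/2$, some multilinear polynomial of degree $O(\sqrt{d\log(1/\varepsilon)})$ is within $\varepsilon$ of the AND function on all of $\{0,1\}^d$.*

## 4 Our Results on the Structure of Bohr Sets

### 4.1 Euclidean Models of Large Spectra

We prove a slightly more flexible statement than Theorem 4.

**Proposition 7** *Let $X\subseteq G$ have density $\alpha>0$, let $0<\tau\le 1$, and let $h\ge\tau^{-2}\log(2/\alpha)$. Suppose that the group $E$ generated by $\Gamma\subseteq\widehat G$ has a generating set of size at most $h$. Suppose also that for each $\gamma\in\Gamma$ there is $j_\gamma\in\{1,2\}$ with $j_\gamma\gamma\in\mathrm{Spec}_\tau(X)$. Then $\Gamma$ has a Euclidean model of complexity $O(h)$.*

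A model determines a torus $\mathbb R^n/L^*$, with Haar probability measure $\nu$. It also determines a homomorphism $\theta:G\to\mathbb R^n/L^*$, defined by $\langle z,\theta(x)\rangle=\lambda(z)(x)$ in $\mathbb T$ for all $z\in L$. The subgroup $F^\perp\le G$ annihilated by $F$ has index $|F|$. On each of its cosets,
$$\gamma(x)=\langle z_\gamma,\theta(x)\rangle+c_\gamma , \tag{2}$$
where the $c_\gamma$ are rational constants that depend on the coset. Put
$$D=\{u\in\mathbb R^n:\ |\langle z_\gamma,u\rangle|\le1\text{ for all }\gamma\in\Gamma\}.$$

**Lemma 8** *The set $D$ is a symmetric convex body with $\mathrm{vol}(D)\ge2^n\det L$. For $0<s<1/2$, the body $sD$ maps injectively into the torus, and its image has measure at least $(2s)^n(\det L)^2$.*

**Proof:** The set $D$ is bounded because the $z_\gamma$ span $\mathbb R^n$. A point $u$ of the Voronoi cell of $L$ satisfies $|\langle z_\gamma,u\rangle|\le|z_\gamma|^2/2\le1/2$. So $D$ contains twice this cell, which gives the volume bound.

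A point of $L^*\cap 2sD$ has integer inner products of absolute value less than 1 with all the $z_\gamma$, so it is zero. This proves injectivity. Finally, the torus has volume $1/\det L$. ■

**Proof of Theorem 4.** Fact 2 and Proposition 7 give the model. By Lemma 8 and averaging, some set of density at least $\rho^n(\det L)^2/|F|\ge\rho^{O(h)}$ lies in one coset of $F^\perp$ and is mapped by $\theta$ into one translate of $(\rho/2)D$. By (2), any two of its elements satisfy $\|\gamma(x-x')\|\le\rho$ for all $\gamma$. ■

#### 4.1.1 The Cost of a Sequence of Characters

We first turn Fact 1 into a counting bound, using the filtration method of [RS24].

**Lemma 9** *There is an absolute constant $C_1\ge1$ such that every full-rank lattice $\Lambda\subset\mathbb R^m$ has a primitive sublattice $\Lambda'$, possibly $\{0\}$, with*
$$|\{y\in\Lambda:|y|\le\sqrt m\}|\le C_1^m/\det\Lambda'.$$

**Proof:** Take the canonical filtration, and let $V_i$ be the Voronoi cell of the stable lattice $a_i^{-1}(\Lambda_i/\Lambda_{i-1})$. These cells have volume 1 and lie in mutually orthogonal subspaces. The product $\prod_ia_iV_i$ tiles $\mathbb R^m$ under translation by $\Lambda$.

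Consider its subset $V=\prod_i\min(a_i,1)V_i$. By Fact 1 it lies in the ball of radius $C_0\sqrt m$. Its volume is $\det\Lambda_j$, where $j$ is the number of indices with $a_i<1$. The sets $y+V$ with $y\in\Lambda$ and $|y|\le\sqrt m$ have disjoint interiors. They lie in the ball of radius $(C_0+1)\sqrt m$, whose volume is at most $((C_0+1)\sqrt{2\pi e})^m$. Take $\Lambda'=\Lambda_j$. ■

Fix the absolute constants $K=\log C_1+1$ and $T=2^{K+1}$. For a sequence $S=(\xi_1,\dots,\xi_m)$ of characters, let
$$R_S=\Big\{r\in\mathbb Z^m:\ \sum_i r_i\xi_i=0\Big\}.$$
For a sublattice $M\subseteq R_S$ put
$$c_S(M)=(m-\mathrm{rank}\,M)\log T+\log\det M,\qquad c(S)=\min_Mc_S(M).$$
Since $(\det M)^2$ is a positive integer, both terms of $c_S(M)$ are nonnegative and the minimum is attained. The empty sequence has cost 0.

The next proof begins with the sampling argument of Croot and Sisask [CS10].

**Lemma 10** *In the setting of Proposition 7, there is $h_0=O(h)$ such that every sequence $S$ of $m$ elements of $\mathrm{Spec}_\tau(X)$ satisfies $c(S)\le(K-1)m+h_0$.*

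**Proof:** Assume $m\ge1$ and let $k=\lceil T^2/\tau^2\rceil$. Define $b\in\mathbb C^m$ by $b_i=\mathbb E_{x\in X}\,e(\xi_i(x))$. For $\mathbf x\in G^k$ define $Y(\mathbf x)\in\mathbb C^m$ by $Y_i(\mathbf x)=\frac1k\sum_je(\xi_i(x_j))$.

For uniform $\mathbf x\in X^k$ we have $\mathbb E|Y(\mathbf x)-b|^2\le m/k$. Hence at least a fraction $\alpha^k/2$ of $G^k$ consists of *good* tuples, meaning those with $|Y(\mathbf x)-b|^2\le2m/k$. By averaging over the cosets of the diagonal subgroup, there is a good $\mathbf x$ such that $\mathbf x+(t,\dots,t)$ is good for at least a fraction $\alpha^k/2$ of all $t\in G$.

This shift multiplies $Y_i$ by $e(\xi_i(t))$. So for each such $t$ the triangle inequality gives
$$\sum_i|e(\xi_i(t))-1|^2\,|b_i|^2\le8m/k .$$
Since $|b_i|\ge\tau$ and $|e(y)-1|\ge4\|y\|$, we get $\sum_i\|\xi_i(t)\|^2\le m/T^2$.

Let $H\le\mathbb T^m$ be the image of $G$ under $S$, and let $\Lambda\subset\mathbb R^m$ be the preimage of $H$. Then $\det\Lambda=1/|H|$ and $\Lambda^*=R_S$. We have shown that $\Lambda$ has at least $\alpha^k|H|/2$ points of length at most $\sqrt m/T$. Lemma 9, applied to $T\Lambda$, gives a primitive $\Lambda'\subseteq\Lambda$ of some rank $j$ with
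$$T^j\,|H|\det\Lambda'\le2C_1^m\alpha^{-k}.$$
The lattice $M=R_S\cap\Lambda'^\perp$ has rank $m-j$ and determinant $|H|\det\Lambda'$. Thus $c_S(M)\le m\log C_1+h_0$, with $h_0=1+k\log(1/\alpha)=O(h)$. ■

#### 4.1.2 Proof of Proposition 7

**Choosing the coordinates.** Among all finite sequences of elements of $\{j_\gamma\gamma:\gamma\in\Gamma\}$, choose $S=(\xi_1,\dots,\xi_m)$ to maximize $c(S)-Km$. This quantity is 0 for the empty sequence, and it is at most $h_0-m$ by Lemma 10. So the maximum exists, $m\le h_0$, and $c(S)=O(h)$. Define $\sigma:\mathbb Z^m\to E$ by $\sigma(r)=\sum r_i\xi_i$.

**Adding one character.** Fix $\gamma\in\Gamma$, and let $S'$ be $S$ followed by $j_\gamma\gamma$. By maximality, some $M'\subseteq R_{S'}$ has $c_{S'}(M')\le c(S)+K$. Let $M_\gamma=M'\cap(\mathbb Z^m\times\{0\})$, regarded as a sublattice of $R_S$.

If $M'=M_\gamma$, then $c_{S'}(M')\ge c(S)+\log T>c(S)+K$, which is impossible. Hence $M'=M_\gamma\oplus\mathbb Z(r_\gamma,a_\gamma)$ for some $r_\gamma\in\mathbb Z^m$ and some integer $a_\gamma\ge1$. It follows that
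$$c_{S'}(M')=c_S(M_\gamma)+\log\sqrt{a_\gamma^2+\mathrm{dist}(r_\gamma,\mathrm{span}\,M_\gamma)^2}.$$
The first term on the right is at least $c(S)$ and the second is nonnegative. Therefore
$$c_S(M_\gamma)\le c(S)+K,\qquad a_\gamma\le2^K,\qquad\mathrm{dist}(r_\gamma,\mathrm{span}\,M_\gamma)\le2^K. \tag{3}$$
Moreover $a_\gamma j_\gamma\gamma=-\sigma(r_\gamma)$.

**Merging the sublattices.** By (1), (3) and the dimension formula for ranks, every sublattice $M\subseteq R_S$ satisfies
$$c_S(M+M_\gamma)\le c_S(M)+c_S(M_\gamma)-c_S(M\cap M_\gamma)\le c_S(M)+K .$$
Start from a sublattice of cost $c(S)$. As long as some $M_\gamma$ is not contained in the current span, add it. Each step raises the rank, so there are at most $m$ steps. We obtain $M\subseteq R_S$ whose span contains every $M_\gamma$, with
$$\log\det M\le c_S(M)\le c(S)+Km=O(h).$$

**Building the model.** Let $\overline M=\mathbb Z^m\cap\mathrm{span}\,M$, and let $\Pi$ be the orthogonal projection onto $M^\perp$. Put $q=2\cdot\lfloor2^K\rfloor!$, so that $a_\gamma j_\gamma$ divides $q$. The integer vectors $s_\gamma=-\frac{q}{a_\gamma j_\gamma}r_\gamma$ satisfy
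$$\sigma(s_\gamma)=q\gamma,\qquad|\Pi s_\gamma|\le q2^K .$$
Let $Z\le\Pi(\mathbb Z^m)\times E$ be generated by the pairs $(\Pi s_\gamma,\gamma)$. Let $L_0$ be its projection to the first factor, and let $F=\{\xi:(0,\xi)\in Z\}$. The group $L_0$ is free, so there is a homomorphism $\lambda_0:L_0\to E$ with $(z,\lambda_0(z))\in Z$ for all $z\in L_0$. Then $\gamma\in\lambda_0(\Pi s_\gamma)+F$.

To bound $|F|$, note that every element of $Z$ has the form $(\Pi s,\xi)$ with $s\in\mathbb Z^m$ and $\sigma(s)=q\xi$. Thus $qF\subseteq\sigma(\overline M)$. Since $\sigma$ vanishes on $M$, we have $|\sigma(\overline M)|\le[\overline M:M]\le\det M$. Multiplication by $q$ on $E$ has a kernel of size $|E/qE|\le q^h$. So $|F|\le q^h\det M=2^{O(h)}$.

To bound the determinant, adjoin some of the projected unit vectors $\Pi e_i$ to a basis of $L_0$, obtaining a basis of a full-rank sublattice of $\Pi(\mathbb Z^m)$. The adjoined vectors have length at most 1, so
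$$\det L_0\ge\det\Pi(\mathbb Z^m)=1/\det\overline M\ge1/\det M .$$
Finally, divide $L_0$ and the vectors $\Pi s_\gamma$ by the constant $q2^K$, and rescale $\lambda_0$ to match. This gives a Euclidean model with $n\le m=O(h)$ and $\det L\ge(q2^K)^{-m}/\det M\ge2^{-O(h)}$. ■

### 4.2 Reducing the Rank

We prove Theorem 5 using Lemmas 11 and 12, which appear after the proof.

**Proof of Theorem 5.** Let $B$ be given by $\gamma_i(x)\in[a_i,b_i]\bmod1$ for $i=1,\dots,k$, where $b_i-a_i<1/2$. Since $G$ is finite, we may enlarge the arcs slightly without changing $B$. We do this so that they stay short and the numbers $1,a_1,b_1,\dots,a_k,b_k$ are linearly independent over $\mathbb Q$.

By Lemma 11, Proposition 7 applies with $X=B$, $\tau=1/3$ and $h=9\log(2/v)$. So the $\gamma_i$ have a Euclidean model of complexity $O(h)$. Write $z_i=z_{\gamma_i}$. There are $2^{O(h)}$ cosets of $F^\perp$, and their indicators can be absorbed into the weights $\varphi_s$. It therefore suffices to give a formula valid on one coset. Fix a coset, with constants $c_i$ as in (2).

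*The polytopes.* For $w\in\mathbb Z^k$ let
$$P_w=\{u\in\mathbb R^n:\ a_i\le\langle z_i,u\rangle+c_i-w_i\le b_i\ \text{ for all }i\}.$$
A point $x$ of the coset belongs to $B$ exactly when $\theta(x)$ lies in the image of some $P_w$. Translation by $L^*$ permutes the nonempty $P_w$, and every nonzero translation changes $w$.

Let $Q=D/10$. On $P_w+2Q$ we have
$$\langle z_i,u\rangle+c_i-w_i\in[a_i-\tfrac15,\ b_i+\tfrac15], \tag{4}$$
and this interval has length less than 1. So the sets $P_w+2Q$ are pairwise disjoint.

Choose one nonempty polytope $P$ from each $L^*$-orbit. The corresponding sets $P+2Q$ embed disjointly in the torus, and we identify them with their images. Each contains a translate of $Q$. By Lemma 8, $\nu(Q)\ge5^{-n}(\det L)^2\ge2^{-O(h)}$. So there are $2^{O(h)}$ chosen polytopes.

*The weights.* For each chosen $P$, define a function on the torus by
$$\varphi_P=\frac{1_{P+Q}*1_Q}{\nu(Q)} .$$
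It takes values in $[0,1]$, equals 1 on $P$, and vanishes outside $P+2Q$. By Cauchy–Schwarz and Parseval,
$$\|\varphi_P\|_A\le\frac{\|1_{P+Q}\|_2\|1_Q\|_2}{\nu(Q)}\le\nu(Q)^{-1/2}\le2^{O(h)} .$$

*The cones.* At any point of $P$, the normals of the tight constraints are linearly independent. Otherwise, being lattice vectors, they would satisfy a nontrivial integer relation. That would give a rational relation among 1 and the endpoints. Hence $P$ is full-dimensional and simple, and each $\mathrm{cone}(\Omega)$ is defined by at most $n$ constraints.

If $\theta(x)=u\in P+2Q$, then by (2) and (4),
$$\langle z_i,u\rangle+c_i-w_i\le b_i\iff\gamma_i(x)\in[a_i-\tfrac15,\,b_i]\bmod1 .$$
Likewise, the lower constraint is equivalent to $\gamma_i(x)\in[a_i,b_i+\frac15]\bmod1$. So for these $x$, the condition $u\in\mathrm{cone}(\Omega)$ is equivalent to membership of $x$ in a Bohr set $B_{P,\Omega}$ of rank at most $n$. Fact 4 now gives, for all $x$ in the coset,
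$$1_B(x)=\sum_P\sum_\Omega(-1)^{\dim\Omega}\,\varphi_P(\theta(x))\,1_{B_{P,\Omega}}(x).$$
By Lemma 12, each $P$ has $2^{O(h)}$ faces. Since $2^{O(h)}=(2/v)^{O(1)}$, the theorem follows. ■

We check that short Bohr sets meet the hypotheses of Proposition 7.

**Lemma 11** *Let $B$ be a short Bohr set of density $v>0$ with set of frequencies $\Gamma$.*

1. *For each $\gamma\in\Gamma$, at least one of $\gamma$ and $2\gamma$ lies in $\mathrm{Spec}_{1/3}(B)$.*
2. *The group $E$ generated by $\Gamma$ has a generating set of size at most $2\log(1/v)$.*

**Proof:** Let $c$ be the center of an arc attached to $\gamma$. For $x\in B$ put $y=\gamma(x)-c$, so that $t=\cos2\pi y\in[0,1]$. Then
$$2\cos2\pi y-\cos4\pi y=1+2t(1-t)\ge1 .$$
Averaging over $B$ gives $2|\mathbb E_B\,e(\gamma(x))|+|\mathbb E_B\,e(2\gamma(x))|\ge1$. This proves Part 1.

For Part 2, divide $G$ by the common kernel of $\Gamma$, so that $E=\widehat G$. The least number of generators of $E$ is the maximum over primes $p$ of $r_p=\dim_{\mathbb F_p}E/pE$. The group $E/pE$ is dual to $G[p]=\{x:px=0\}$. Hence some $r_p$ elements of $\Gamma$ restrict to a basis of the dual of $G[p]$.

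On each coset of $G[p]$ these characters are independent, and each is uniform on $p$ equally spaced points. A short arc contains at most $\lceil p/2\rceil\le2p/3$ of these points. Therefore $v\le(2/3)^{r_p}$. ■

We bound the number of faces by comparing it with a volume, in the spirit of Andrews' theorem on lattice polytopes [And63].

**Lemma 12** *In a Euclidean model, a simple $n$-dimensional polytope whose outer facet normals belong to $\{\pm z_\gamma\}$ has at most $(2\pi)^n/(\det L)^2$ nonempty faces.*

**Proof:** To each vertex assign the simplex spanned by $0$ and its $n$ outer normals. This simplex has volume at least $\det L/n!$ and lies in $\mathrm{conv}\{\pm z_\gamma\}=D^\circ$. It also lies in the normal cone of the vertex, so different vertices give simplices with disjoint interiors. By Fact 5 and Lemma 8, the number of vertices is at most
$$\frac{n!\,\mathrm{vol}(D^\circ)}{\det L}\le\frac{(2\pi)^n}{\mathrm{vol}(D)\det L}\le\frac{\pi^n}{(\det L)^2}.$$
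Every nonempty face contains a vertex, and each vertex lies in $2^n$ faces. ■

### 4.3 Approximating Bohr Sets of Low Rank

For $\gamma\in\widehat G$, a *midpoint for $\gamma$* is a point of $\mathbb T$ halfway between consecutive points of $\gamma(G)$. Theorem 6 is a consequence of the following count, proved in Sect. 4.3.1.

**Lemma 13** *Let $\gamma_1,\dots,\gamma_k\in\widehat G$, let $c_j$ be a midpoint for $\gamma_j$, and let $0<\varepsilon\le1/2$. Put*
$$\ell_j(x)=\big\lfloor\log(1/\|\gamma_j(x)-c_j\|)\big\rfloor\ge1 .$$
*Outside a set of density at most $\varepsilon$, the vector $\ell(x)=(\ell_j(x))_j$ takes at most $(2^k/\varepsilon)^{O(1)}$ values.*

**Proof of Theorem 6.** We may assume that $B$ is nonempty and that no constraint holds identically. Without changing $B$, move the endpoints of each $I_j$ to midpoints for $\gamma_j$. Let $\delta_j(y)$ be the distance from $y\in\mathbb T$ to the nearer endpoint of $I_j$.

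For $i\ge1$, let $\psi_i:[0,1/2]\to[0,1]$ equal 1 at $2^{-i}$, vanish at $0$ and at all other powers of two, and be linear between consecutive powers of two. Then $\sum_i\psi_i=1$ on $(0,1/2]$. At a point $\delta$ with $\lfloor\log(1/\delta)\rfloor=l$, only $\psi_l$ and $\psi_{l+1}$ can be nonzero.

Let $w$ be either $\psi_i\circ\delta_j$ or $1_{I_j}\cdot(\psi_i\circ\delta_j)$. This function is bounded by 1, is $2^{i+1}$-Lipschitz, and is supported on a set of measure at most $2^{3-i}$. Apply Cauchy–Schwarz separately to the frequencies of absolute value at most $2^i$ and to the rest. This gives
$$\|w\|_A\le O(2^{i/2})\,\|w\|_2+O(2^{-i/2})\,\|w'\|_2=O(1). \tag{5}$$

The functions $\Psi_{\mathbf i}(x)=\prod_j\psi_{i_j}(\delta_j(\gamma_j(x)))$, indexed by vectors $\mathbf i$ of positive integers, are nonnegative and sum to 1 on $G$. By (5), both $\Psi_{\mathbf i}$ and $1_B\Psi_{\mathbf i}$ have norm $2^{O(k)}$.

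Apply Lemma 13 to the $2k$ endpoints, with error $\varepsilon^2$. Each value of $\ell(x)$ allows at most $2^k$ indices with $\Psi_{\mathbf i}(x)\ne0$. So there is a set $\mathcal I$ of $(2^k/\varepsilon)^{O(1)}$ indices such that
$$\Delta=1-\sum_{\mathbf i\in\mathcal I}\Psi_{\mathbf i}$$
takes values in $[0,1]$ and vanishes outside a set of density at most $\varepsilon^2$. Put $g=\sum_{\mathbf i\in\mathcal I}1_B\Psi_{\mathbf i}$. Then $|1_B-g|=1_B\Delta\le\Delta$ and $\|\Delta\|_2\le\varepsilon$, and both $\|g\|_A$ and $\|\Delta\|_A$ are at most $(2^k/\varepsilon)^{O(1)}$. ■

#### 4.3.1 Proof of Lemma 13

Assume $k\ge1$, and put $h=k+\lceil\log(1/\varepsilon)\rceil+2\ge4$. Throughout, $t$ ranges over the powers of two with $4\le t<h$. For $S\subseteq[k]$ let
$$B(S,t)=\{x:\ \ell_j(x)\ge t\ \text{ for all }j\in S\}.$$
Call $(S,t)$ *heavy* if $\mu(B(S,t))\ge2^{-3h}$.

**The exceptional set.** Since $c_j$ is a midpoint, $\mu\{x:\|\gamma_j(x)-c_j\|\le r\}\le4r$ for all $r>0$. Discard every $x$ with some $\ell_j(x)\ge h$. These have density at most $4k2^{-h}\le\varepsilon/2$. Discard also all the sets $B(S,t)$ that are not heavy. Their total density is at most $h2^k2^{-3h}\le\varepsilon/2$.

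**Claim 14** *If $(S,t)$ is heavy, the vector $(\min(\ell_j(x),2t))_{j\in S}$ takes at most $2^{O(h\log t/t)}$ values on $B(S,t)$.*

**Proof:** Let $H\le\mathbb T^S$ be the image of $G$ under $(\gamma_j)_{j\in S}$, and let $\Lambda\subset\mathbb R^S$ be its preimage. Put $Y_s=\Lambda\cap[-2^{-s},2^{-s}]^S$. For $x\in B(S,t)$, let $y(x)\in[-2^{-t},2^{-t}]^S$ be the lift of $(\gamma_j(x)-c_j)_{j\in S}$.

All the $y(x)$ lie in one translate of $Y_{t-1}$, so $|Y_{t-1}|\ge2^{-3h}|H|$. On the other hand $|Y_2|\le|H|$. Hence there is $s$ with $3\le s\le t-1$ and
$$|Y_s+Y_s|\le|Y_{s-1}|\le2^{3h/(t-3)}|Y_s|\le2^{12h/t}|Y_s| .$$
By Fact 3, the set $Y_s\supseteq Y_{t-1}$ is covered by $2^{O(h/t)}$ affine subspaces of some dimension $n=O(h/t)$. The same therefore holds for the set of points $y(x)$.

The vector in the claim is determined by which of the inequalities $y_j\le2^{-i}$ and $y_j\ge-2^{-i}$ hold, for $j\in S$ and $t<i\le2t$. These are at most $2th$ halfspaces. There are finitely many points $y(x)$, so we may enlarge the halfspaces slightly, keeping the same points inside and none on a boundary. On each affine subspace, the number of patterns is then at most the number of cells of a hyperplane arrangement, which is at most
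$$\sum_{i\le n}\binom{2th}{i}\le t^{2n}(1+t^{-2})^{2th}\le t^{2n}e^{2h/t}=2^{O(h\log t/t)} .$$
Summing over the subspaces proves the claim. ■

**Counting.** Consider the points that were not discarded. The coordinatewise truncation $\min(\ell(x),4)$ has at most $4^k$ values. The truncation $\min(\ell(x),t)$ determines $S=\{j:\ell_j(x)\ge t\}$ and all coordinates outside $S$. Moreover $(S,t)$ is heavy, since $x\in B(S,t)$. By Claim 14, each value of $\min(\ell(x),t)$ extends to at most $2^{O(h\log t/t)}$ values of $\min(\ell(x),2t)$.

Once the truncation level reaches $h$, we have recovered $\ell(x)$. The series $\sum_{a\ge2}a2^{-a}$ converges, so the total number of values is $2^{O(h)}=(2^k/\varepsilon)^{O(1)}$. ■

## 5 Deterministically Fooling and Approximating Bohr Sets

### 5.1 Proof of Theorem 1

Let $f$ be $(\varepsilon,W)$-approximable by $(g,\Delta)$, and let $A$ be $\delta$-biased. Expanding $g$ and $\Delta$ in characters gives
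$$|\mathbb E_Af-\mathbb Ef|\le|\mathbb E_Ag-\mathbb Eg|+\mathbb E_A\Delta+\mathbb E\Delta\le2\delta W+2\varepsilon. \tag{6}$$
So Theorem 1 follows from the next proposition, applied with error $\varepsilon/4$. Part 1 is the case $d=0$.

**Proposition 15** *Let $B$ be a Bohr set with at most $d$ long arcs, and let $0<\varepsilon\le1/2$. Then $1_B$ is $(\varepsilon,W)$-approximable with*
$$W=\varepsilon^{-O(1)}\,2^{O(\min\{d,\ \sqrt{d\log(1/\varepsilon)}\,\log(d+1)\})}.$$

**Proof:** All functions constructed here are real.

*A dense short part.* Suppose that $B=B'\cap B''$, where $B'$ is short with density at least $\varepsilon^2/9$ and $B''$ has rank at most $d+1$. Theorem 5 gives
$$1_B=\sum_{s\le J}\pm\varphi_s1_{B_s\cap B''},$$
with $J$ and all $\|\varphi_s\|_A$ at most $\varepsilon^{-O(1)}$. Each $B_s\cap B''$ has rank at most $d+O(\log(1/\varepsilon))$. By Theorem 6, approximate it by $(g_s,\Delta_s)$ with error $\varepsilon/(3J)$. Since $0\le\varphi_s\le1$, the functions $g=\sum\pm\varphi_sg_s$ and $\Delta=\sum\varphi_s\Delta_s$ show that $1_B$ is $(\varepsilon/3,(2^d/\varepsilon)^{O(1)})$-approximable.

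*A sparse short part.* Suppose instead that the short constraints of $B$ define a set of density less than $\varepsilon^2/9$. Impose them one at a time, and let $B^*\supseteq B$ be the first set whose density falls below $\varepsilon^2/9$. The previous case applies to $B^*$, with $B''$ given by the last constraint imposed. Let $(g,\Delta)$ be the resulting approximation. Then
$$0\le1_B\le1_{B^*}\le g+\Delta\le1_{B^*}+2\Delta,$$
so $\|g+\Delta\|_2\le\varepsilon$. Thus the pair $(0,g+\Delta)$ approximates $1_B$. In both cases we have obtained $W=(2^d/\varepsilon)^{O(1)}$.

*The square-root bound.* Let $d\ge1$. By Fact 6, take a polynomial of degree $k=O(\sqrt{d\log(1/\varepsilon)})$ within $\varepsilon/2$ of AND. Its values on the cube are bounded by 2. By Möbius inversion, its coefficients therefore have total absolute value at most $U=2^{k+1}(d+1)^k$.

Substitute the indicators of the long constraints into the polynomial, and multiply by the indicator of the short part of $B$. The result is uniformly within $\varepsilon/2$ of $1_B$. It is a linear combination, of total weight at most $U$, of indicators of Bohr sets with at most $k$ long arcs. Approximate each of these with error $\varepsilon/(2U)$, and add the constant $\varepsilon/2$ to the combined error function. This gives $W=(2^kU/\varepsilon)^{O(1)}$, as required. ■

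### 5.2 Explicit Sets

Corollary 2 follows from Theorem 1 and the next lemma. The lemma is the construction of Ajtai et al. [AIK+90], with their interval of multipliers replaced by a derandomized sample from it. We include it for completeness and claim no novelty for it.

**Lemma 16** *For $N\ge2$ and $0<\delta\le1$, a $5\delta$-biased multiset in $\mathbb Z_N$ of size $O(\delta^{-3}\log N)$ can be constructed deterministically in time $poly(\log N,1/\delta)$.*

**Proof:** Let $P=\lceil C_2\delta^{-1}\log N\rceil$ for a large constant $C_2$. Let $\mathcal P$ be the set of primes in $(P,2P]$ that do not divide $N$. This interval contains $\Theta(P/\log P)$ primes. At most $\log N/\log P$ of them divide any given nonzero integer of absolute value at most $N$. So such an integer is divisible by at most a fraction $\delta$ of $\mathcal P$.

Let $H=\lceil2P/\delta\rceil$. For a uniform integer $r\in[0,H)$, we have $|\mathbb E\,e(ry)|\le\delta$ whenever $\|y\|\ge1/(4P)$. Take a grid of $\lceil2\pi H/\delta\rceil$ equally spaced points of $\mathbb T$. By Hoeffding's inequality, some multiset $R$ of $O(\delta^{-2}\log P)$ integers in $[0,H)$ reproduces $\mathbb E\,e(ry)$ to within $\delta$ at all grid points. The method of pessimistic estimators [Rag88] finds one in time $poly(H/\delta)$. Moving $y$ to the nearest grid point changes each $e(ry)$ by at most $\delta$. Hence
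$$|\mathbb E_{r\in R}\,e(ry)|\le4\delta\qquad\text{whenever }\|y\|\ge1/(4P).$$

Let $A$ be the multiset of all $rp^{-1}\bmod N$ with $r\in R$ and $p\in\mathcal P$. Its size is $O(\delta^{-2}P)$. Fix an integer $\alpha$ with $0<|\alpha|\le N/2$, and let $\beta_p$ be a residue of $\alpha p^{-1}$ modulo $N$ of least absolute value.

If $|\beta_p|<N/(4P)$, then $|p\beta_p|<N/2$, so $p\beta_p=\alpha$ as integers. This happens for at most a fraction $\delta$ of the primes. Every other prime contributes an average of absolute value at most $4\delta$. ■

**Remark (necessity).** If $8^{|A|}<N$, the pigeonhole principle gives $\alpha\neq0$ with $\|\alpha a/N\|\le1/8$ for all $a\in A$. The corresponding short Bohr set contains $A$ and has density at most $1/2$. If $|A|\le\min(d,N/2)$, the complement of $A$ is a Bohr set of rank at most $d$ and density at least $1/2$. So discrepancy below $1/2$ requires size $\Omega(\log N)$. With $d$ long arcs it also requires size greater than $\min(d,N/2)$.

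### 5.3 Proof of Corollary 3

We run the interval search of [Aka10]. The new point is that its estimates can be justified without a bound on $\|f\|_A$.

**Few coefficients suffice.** By Proposition 15, take $g$ with $\|f-g\|_2\le\varepsilon/4$ and $\|g\|_A\le W=poly(1/\varepsilon)$. Put $\eta=\varepsilon/(4W)$. Let $f_0$ be the part of the Fourier expansion of $f$ whose coefficients are smaller than $\eta$ in absolute value. Since $\|f_0\|_2\le1$,
$$\|f_0\|_2^2=\langle f_0,g\rangle+\langle f_0,f-g\rangle\le\eta W+\varepsilon/4=\varepsilon/2 .$$

**The available estimates.** Let $\zeta$ be a sufficiently small constant multiple of $\eta^2$. The autocorrelation $R(s)=\mathbb E_xf(x)f(x-s)$ is the density of a short Bohr set. Also, multiplying $f$ by a character preserves approximability. So by Proposition 15 and (6), averaging over one $\zeta^{O(1)}$-biased multiset estimates any $R(s)$ and any $\widehat f(\alpha)$ to within $\zeta$.

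**The search.** For a dyadic interval $[c,c+l)$ with $0\le c<N$, let $m=\lceil N/(8l)\rceil$. With $y,y'$ independent uniform integers in $[0,m)$, put
$$V(c,l)=\mathbb E_{y,y'}R(y-y')\,e\!\left(\tfrac{-c(y-y')}N\right)=\sum_\alpha|\widehat f(\alpha)|^2\,\Big|\mathbb E_y\,e\!\left(\tfrac{(\alpha-c)y}N\right)\Big|^2 .$$
By [Aka10, Theorem 2, Part 2], an explicit set of size $poly(\log N,1/\zeta)$ reproduces all character averages over $[0,m)$ to within $\zeta$. Using it for $y$ and $y'$ changes $V(c,l)$ by at most $2\zeta$, because $\sum_\alpha|\widehat f(\alpha)|^2\le1$. So we can estimate $V(c,l)$ to within $3\zeta\le\eta^2/8$.

The last factor in the sum is at least $1/2$ when $\alpha\in[c,c+l)$. It is always at most $\min\{1,(4l/r)^2\}$, where $r$ is the cyclic distance between $\alpha$ and $c$. Thus an interval containing a coefficient of size at least $\eta$ has $V\ge\eta^2/2$, while $\sum_cV(c,l)=O(1)$ for each $l$.

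Start from one dyadic interval covering $[0,N)$. Repeatedly halve the current intervals, and keep those that meet $[0,N)$ and have estimate at least $3\eta^2/8$. Only $O(\eta^{-2})$ intervals survive each round. After $\lceil\log N\rceil$ rounds we have $O(\eta^{-2})$ frequencies, including all those with $|\widehat f(\alpha)|\ge\eta$. Output them with their estimated coefficients. The squared error is at most $\varepsilon/2+O(\zeta^2/\eta^2)\le\varepsilon$. ■

## 6 Conclusions

In every finite abelian group, a polynomially small bias fools any conjunction of conditions that confine characters to arcs shorter than a half-circle. The reason is structural: a dense conjunction of this kind is described by polynomially many polytopes of logarithmic dimension, each with polynomially many faces.

**Open questions.** Two parts of the question in [Aka10] remain open. One is polynomial dependence on the number of long arcs, and the other is the exponent 2 of $1/\varepsilon$. An intermediate problem is whether Theorem 1 Part 1 holds for arcs of length at most $1-\eta$, with $C$ depending only on $\eta$. Our proof does not cover this case, because the bound on generators in Lemma 11 needs short arcs.
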